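\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\PP}{\mathbb{P}_{P}}
\newcommand{\Pp}{\mathbb{P}_{\pi}}
\newcommand{\Pt}{\mathbb{P}_{\pi,P}}
\newcommand{\Pto}{\mathbb{P}_{\pi_0,P_0}}
\newcommand{\Po}{\mathbb{P}_{P_0}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\NML}{\mathrm{NML}}
\newcommand{\NMCL}{\mathrm{NMCL}}
\newcommand{\DNML}{\mathrm{DNML}}
\newcommand{\CNML}{\mathcal{C}_{\mathrm{NML}}}
\newcommand{\CNMCL}{\mathcal{C}_{\mathrm{NMCL}}}
\newcommand{\CA}{\mathcal{C}^{A}_{\mathrm{DNML}}}
\newcommand{\Cz}{\mathcal{C}^{z}_{\mathrm{DNML}}}
\newcommand{\CMN}{C_{\mathrm{MN}}}
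\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{A Short Proof of Strong Consistency for Normalized Likelihood Criteria in the Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The number of communities of a stochastic block model can be selected by penalizing the Normalized Maximum Likelihood (NML), its complete-data version (NMCL) or its decomposed version (DNML). The main result of Cerqueira and Baptist\~ao (2026) is that all three estimators are strongly consistent when the average degree diverges. We give a short, self-contained proof of this result, with the same penalties and no prior bound on the number of communities. The difficult half, non-underestimation, has so far rested on an asymptotic analysis of the likelihood of an underfitted model, carried out separately for dense and sparse networks. We replace that analysis by one finite-sample bound on a Hellinger affinity, which follows from the pigeonhole principle. The argument treats both regimes at once, and it also covers bounded average degrees above an explicit constant.
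\end{abstract}

\section{Introduction}

Many networks consist of a few groups of nodes with similar patterns of connection. The Stochastic Block Model (SBM) of \citet{holland} describes such a network by giving each node a hidden label and letting the probability of an edge depend only on the labels of its endpoints. The recovery of the labels is surveyed by \citet{abbe}. Before they can be recovered, one usually has to decide how many distinct labels there are.

This number, denoted by $k_0$, can be estimated by cross-validation \citep{chenlei,li}, by sequential testing \citep{lei} or from the spectrum of a matrix associated with the graph \citep{lelevina}. Penalized likelihoods form another family of methods. \citet{wangbickel} studied the marginal likelihood and \citet{hu} the profile likelihood, in both cases for average degrees growing faster than $\log n$, where $n$ is the number of nodes. \citet{cl} used the integrated likelihood. They considered almost sure convergence for edge probabilities of order $\rho_n$, assuming only that $n\rho_n\to\infty$.

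In the same regime, \citet{cb} obtained the strong consistency of three further estimators. These are based on the Normalized Maximum Likelihood (NML), the Normalized Maximum Complete Likelihood (NMCL) and the Decomposed Normalized Maximum Likelihood (DNML) of \citet{yamanishi}. Their proof excludes overestimation by a change of measure. To exclude underestimation, it quotes from \citet{cl} a \emph{likelihood gap}: the maximized complete log-likelihood of the true labeling exceeds that of every labeling with $k_0-1$ classes by a positive multiple of $\rho_n n^2$.

Most of the difficulty lies in this gap. Its original proof passes to the limit in the maximized likelihood, with one limiting function for dense networks and another for sparse ones. The limit is then optimized over all couplings of the fitted and the true labels, and a lemma of \citet{wangbickel} is used to conclude that the optimum merges two communities. Recently, \citet{clm} pointed out that this step relies on a convexity property that fails in general, and they gave a corrected proof of the gap. By their account, it keeps the outline of the earlier proof while avoiding convexity, and it again treats the two regimes separately. To our knowledge, the simplest complete route to the consistency of the three estimators has been to combine \citet{cb} with this correction.

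In this work, we give a proof that needs no limiting likelihood, no optimization over couplings, no concentration inequality for edge counts and no distinction between regimes. It rests on the following observation. Pick one node from each true community. A model with fewer than $k_0$ classes gives two of these nodes the same label, and hence the same connection probabilities, although their true connection probabilities differ. Repeating this on disjoint sets of nodes shows that the Hellinger affinity between the true model and any smaller one is at most $e^{-\gamma\rho_n n^2}$, for a constant $\gamma>0$. The maximum likelihood fit of a smaller model takes only $e^{O(n)}$ values, so a union bound excludes underestimation. The only results we use without proof are Stirling's formula, Hoeffding's bound for a binomial variable and the Borel--Cantelli lemma.

The ingredients have precedents. Combining square roots of likelihood ratios with a union bound is a classical device in minimum description length estimation \citep{barroncover}. \citet{vanwaaij} used Hellinger affinities in this way to select the number of classes in a planted partition model, with two given edge probabilities and constraints on the class sizes. A pigeonhole argument for underfitted block models appears in the analysis of cross-validation by \citet{chenlei} and \citet{li}; ours is a variant that pairs nodes instead of intersecting classes. Our contribution is to combine these ideas into a direct proof for an arbitrary unknown connectivity matrix. For overestimation we keep the change of measure of \citet{cb}, which follows \citet{gassiat} and \citet{cl}, and we only shorten the calculations.

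Section~\ref{sec:model} fixes the notation. Section~\ref{sec:methods} defines the estimators and states the consistency theorems, and Section~\ref{sec:discussion} records two by-products of the argument. The complete proofs are in the Appendix.

\section{Model}\label{sec:model}

Write $[k]=\{1,\dots,k\}$. Let $\Pi^k$ be the set of probability vectors on $[k]$ with positive entries, and let $\mathcal P^k$ be the set of symmetric matrices in $[0,1]^{k\times k}$. A network on $n$ nodes is a binary array $\x=(x_{ij})_{1\le i<j\le n}$. In the SBM with parameters $(\pi,P)\in\Pi^k\times\mathcal P^k$, a labeling $\z\in[k]^n$ and a network $\x$ have joint probability $\Pt(\x,\z)=\Pp(\z)\PP(\x\mid\z)$, where $\Pp(\z)=\prod_{a=1}^k\pi_a^{n_a}$ and
\begin{equation}\label{eq:model}
\PP(\x\mid\z)=\prod_{i<j}P_{z_iz_j}^{x_{ij}}(1-P_{z_iz_j})^{1-x_{ij}}
=\prod_{a\le b}P_{ab}^{o_{ab}}(1-P_{ab})^{n_{ab}-o_{ab}}.
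\end{equation}
Here $n_a=n_a(\z)$ counts the nodes with label $a$, $n_{ab}=n_{ab}(\z)$ counts the unordered pairs of nodes with labels $a$ and $b$, and $o_{ab}=o_{ab}(\x,\z)$ counts the edges among those pairs. Note that $n_{ab}+1\le n^2$. The marginal probability of $\x$ is $\Pt(\x)=\sum_{\z}\Pt(\x,\z)$.

For a model with $k$ communities, suprema over $\pi$ and $P$ are taken on $\Pi^k$ and $\mathcal P^k$. Those of $\Pp(\z)$ and $\PP(\x\mid\z)$ are obtained by substituting $\pi_a=n_a/n$ and $P_{ab}=o_{ab}/n_{ab}$, with the conventions $0^0=1$ and $0/0=0$. The maximized complete likelihood and the profile likelihood are
\[
L_k(\x,\z)=\sup_{\pi,P}\Pt(\x,\z),
\qquad
M_k(\x)=\max_{\e\in[k]^n}\sup_{P}\PP(\x\mid\e).
\]
Since labels may be left unused, $M_k(\x)$ is nondecreasing in $k$.

Throughout, the observed network $\A$ and its hidden labels $\Z$ follow the SBM with parameters $\pi_0\in\Pi^{k_0}$ and $P_0=\rho_nS_0\in\mathcal P^{k_0}$. Only the factor $\rho_n>0$ depends on $n$. As in \citet{cb}, the model cannot be reduced to fewer communities, so the columns of $S_0$ are distinct. For $k_0\ge2$, the following constants are therefore positive:
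\begin{equation}\label{eq:constants}
\pi_*=\min_a(\pi_0)_a,\qquad
\Delta=\min_{a\ne b}\sum_{c=1}^{k_0}\Big(\sqrt{(S_0)_{ac}}-\sqrt{(S_0)_{bc}}\Big)^2,\qquad
\gamma=\frac{\pi_*^2\Delta}{64}.
\end{equation}
Entries of $P_0$ equal to $0$ or $1$ are allowed.

\section{Model selection methods}\label{sec:methods}

The three estimators of \citet{cb} have the form
\begin{equation}\label{eq:estimator}
\hat k(\A)=\argmax_{1\le k\le n}\big\{\log q_k(\A)-\pen(k,n)\big\},
\end{equation}
for different scores $q_k$. Here and below, ties may be broken by any rule. The estimator $\hat k_{\NML}$ uses the score $q_k=\NML_k$, where
\[
\NML_k(\x)=\frac{\sup_{\pi,P}\Pt(\x)}{\CNML(n,k)},
\qquad
\CNML(n,k)=\sum_{\x}\sup_{\pi,P}\Pt(\x).
\]
For a fixed $\epsilon>0$, its penalty is
\begin{equation}\label{eq:penNML}
\pen_{\NML}(k,n)=\sum_{i=1}^{k-1}\frac{i(i+2)+1+\epsilon}{2}\,\log n.
\end{equation}

\begin{theorem}\label{thm:NML}
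Let $n\rho_n\to\infty$ and $\epsilon>0$. With the penalty \eqref{eq:penNML}, almost surely $\hat k_{\NML}(\A)=k_0$ for all sufficiently large $n$.
\end{theorem}

The other two criteria turn $L_k$ into a probability distribution on pairs $(\x,\z)$. The NMCL does so in one step,
\[
\NMCL_k(\x,\z)=\frac{L_k(\x,\z)}{\CNMCL(n,k)},
\qquad
\CNMCL(n,k)=\sum_{\x,\z}L_k(\x,\z).
\]
The DNML normalizes each of the two factors of $L_k$,
\[
\DNML_k(\x,\z)=\frac{\sup_P\PP(\x\mid\z)}{\CA(\z,k)}\cdot\frac{\sup_\pi\Pp(\z)}{\Cz(n,k)},
\]
where $\CA(\z,k)=\sum_{\x}\sup_P\PP(\x\mid\z)$ and $\Cz(n,k)=\sum_{\z}\sup_\pi\Pp(\z)$.

Let $\hz=\hz(\x,k)$ maximize $L_k(\x,\cdot)$ over $[k]^n$. The estimators $\hat k_{\NMCL}$ and $\hat k_{\DNML}$ are given by \eqref{eq:estimator} with $q_k(\x)=\NMCL_k(\x,\hz)$ and $q_k(\x)=\DNML_k(\x,\hz)$, respectively. Both use the penalty
\begin{equation}\label{eq:penDNML}
\pen_{\DNML}(k,n)=\pen_{\NML}(k,n)+n\sum_{i=1}^{k-1}\log i.
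\end{equation}

\begin{theorem}\label{thm:DNML}
Let $n\rho_n\to\infty$ and $\epsilon>0$. With the penalty \eqref{eq:penDNML}, almost surely $\hat k_{\NMCL}(\A)=\hat k_{\DNML}(\A)=k_0$ for all sufficiently large $n$.
\end{theorem}

These are Theorems 3.1 and 3.2 of \citet{cb}, without their additional assumption that either $\rho_n=1$ or $\rho_n\to0$. We prove them together. For each of the three estimators, Proposition~\ref{prop:over} shows that the probability of overestimation is $O(n^{-1-\epsilon/2})$, and Proposition~\ref{prop:under} shows that the probability of underestimation is exponentially small in $n$. Both bounds are summable, so the theorems follow from the Borel--Cantelli lemma, whatever the joint law of the networks of different sizes.

\section{Discussion}\label{sec:discussion}

The proof is short because it never identifies the best model with too few communities. It only uses that every such model is far from the truth (Lemma~\ref{lem:affinity}) and that few of them can maximize the likelihood (Lemma~\ref{lem:gap}). Both statements hold for finite $n$, which has two further consequences when $k_0\ge2$.

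First, we recover the likelihood gap itself. Suppose that $n\rho_n\to\infty$. The bound of Lemma~\ref{lem:gap} with $t=\gamma\rho_nn^2$ is then summable in $n$. Since $L_{k_0}(\A,\Z)\ge\pi_*^n\,\Po(\A\mid\Z)$ and $L_{k_0-1}(\A,\e)\le M_{k_0-1}(\A)$, it follows that
\[
\liminf_{n\to\infty}\frac1{\rho_nn^2}\log\frac{L_{k_0}(\A,\Z)}{\max_{\e\in[k_0-1]^n}L_{k_0-1}(\A,\e)}\ge\gamma
\qquad\text{almost surely.}
\]
This is Lemma A.4 of \citet{cb}, and inequality (3.3) of \citet{clm}, with an explicit constant.

Second, the average degree need not diverge. The hypothesis $n\rho_n\to\infty$ enters only through Proposition~\ref{prop:under}, which is proved under the weaker condition
\begin{equation}\label{eq:degree}
\liminf_{n\to\infty}n\rho_n>\frac1{2\gamma}\log\frac{k_0^2\,k_0!}{\pi_*}.
\end{equation}
Both theorems therefore hold under \eqref{eq:degree}. We have not tried to optimize this constant.

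Like the original result, Theorem~\ref{thm:DNML} concerns the exact maximizer $\hz$. The question of \citet{cb}, whether the term linear in $n$ can be dropped from \eqref{eq:penDNML}, concerns overestimation and is not addressed here.

\begin{thebibliography}{99}

\bibitem[Abbe(2018)]{abbe}
Abbe, E. (2018). Community detection and stochastic block models: recent developments. \emph{Journal of Machine Learning Research} 18(177), 1--86.

\bibitem[Barron and Cover(1991)]{barroncover}
Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.

\bibitem[Cerqueira and Baptist\~ao(2026)]{cb}
Cerqueira, A. and F. Baptist\~ao (2026). Normalized likelihood criteria for model selection in the stochastic block model. arXiv:2604.10205.

\bibitem[Cerqueira and Leonardi(2020)]{cl}
Cerqueira, A. and F. Leonardi (2020). Estimation of the number of communities in the stochastic block model. \emph{IEEE Transactions on Information Theory} 66, 6403--6412. Preprint version: arXiv:1804.03509.

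\bibitem[Cerqueira, Leonardi and Matias(2026)]{clm}
Cerqueira, A., F. Leonardi and C. Matias (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

\bibitem[Chen and Lei(2018)]{chenlei}
Chen, K. and J. Lei (2018). Network cross-validation for determining the number of communities in network data. \emph{Journal of the American Statistical Association} 113, 241--251.

\bibitem[Gassiat and Boucheron(2003)]{gassiat}
Gassiat, E. and S. Boucheron (2003). Optimal error exponents in hidden Markov models order estimation. \emph{IEEE Transactions on Information Theory} 49, 964--980.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Holland et~al.(1983)]{holland}
Holland, P. W., K. B. Laskey and S. Leinhardt (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5, 109--137.

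\bibitem[Hu et~al.(2020)]{hu}
Hu, J., H. Qin, T. Yan and Y. Zhao (2020). Corrected Bayesian information criterion for stochastic block models. \emph{Journal of the American Statistical Association} 115, 1771--1783.

\bibitem[Le and Levina(2022)]{lelevina}
Le, C. M. and E. Levina (2022). Estimating the number of communities by spectral methods. \emph{Electronic Journal of Statistics} 16, 3315--3342.

\bibitem[Lei(2016)]{lei}
Lei, J. (2016). A goodness-of-fit test for stochastic block models. \emph{Annals of Statistics} 44, 401--424.

\bibitem[Li et~al.(2020)]{li}
Li, T., E. Levina and J. Zhu (2020). Network cross-validation by edge sampling. \emph{Biometrika} 107, 257--276.

\bibitem[Shtarkov(1987)]{shtarkov}
Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23, 175--186.

\bibitem[van Waaij and Kleijn(2020)]{vanwaaij}
van Waaij, J. and B. J. K. Kleijn (2020). Uncertainty quantification in the stochastic block model with an unknown number of classes. arXiv:2005.01362.

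\bibitem[Wang and Bickel(2017)]{wangbickel}
Wang, Y. X. R. and P. J. Bickel (2017). Likelihood-based model selection for stochastic block models. \emph{Annals of Statistics} 45, 500--528.

\bibitem[Yamanishi et~al.(2019)]{yamanishi}
Yamanishi, K., T. Wu, S. Sugawara and M. Okada (2019). The decomposed normalized maximum likelihood code-length criterion for selecting hierarchical latent variable models. \emph{Data Mining and Knowledge Discovery} 33, 1017--1058.

\end{thebibliography}

\appendix

\section{Proof of auxiliary results}

From now on, $\hat k$ is any of the three estimators and $q_k$ is its score. Put $\lambda_k=1$ for the NML and $\lambda_k=k$ for the NMCL and the DNML. The two penalties then take the common form
\begin{equation}\label{eq:pen}
\pen(k,n)=\sum_{i=1}^{k-1}\Big[\big(d_i+1+\tfrac\epsilon2\big)\log n+n\log\lambda_i\Big],
\qquad
d_i=\frac{i(i+1)}2+\frac{i-1}2 .
\end{equation}

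We first bound the normalizing constants. The statement is Proposition A.1 of \citet{cb}, where it is proved by comparison with Beta and Dirichlet mixtures. We derive it from the factorization of $\CA$ \citep{yamanishi,cb} and from the classical estimate of the multinomial constant \citep{shtarkov}, including the proofs of both.

\begin{proposition}\label{prop:constants}
For every $k$ there is a constant $c_k$ such that, for all $n$ and all $\z\in[k]^n$, the three denominators $\CNML(n,k)$, $\CNMCL(n,k)$ and $\CA(\z,k)\,\Cz(n,k)$ lie in $[1,c_kn^{d_k}]$.
\end{proposition}

\begin{proof}
Each normalizing constant is the total mass of a supremum of probability distributions, so it is at least $1$.

In the upper bounds, implied constants depend only on $k$. Let $s(t)=t^te^{-t}/t!$. By Stirling's formula, $s(t)\sqrt{t+1}$ stays between two positive constants for all integers $t\ge0$. Define
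\[
\CMN(m,k)=\sum_{t_1+\dots+t_k=m}\binom{m}{t_1,\dots,t_k}\prod_{a=1}^k\Big(\frac{t_a}m\Big)^{t_a}
=\sum_{t_1+\dots+t_k=m}\frac{s(t_1)\cdots s(t_k)}{s(m)}.
\]
By symmetry, we lose at most a factor $k$ by keeping only the terms with $t_k\ge m/k$. For these terms $s(t_k)/s(m)=O(1)$, and hence
\[
\CMN(m,k)\le O(1)\Big(\sum_{t=0}^ms(t)\Big)^{k-1}=O\big((m+1)^{(k-1)/2}\big).
\]
Grouping labelings by their class sizes gives $\Cz(n,k)=\CMN(n,k)=O(n^{(k-1)/2})$. The factors indexed by $a\le b$ in \eqref{eq:model} involve distinct parameters and disjoint sets of entries of $\x$, so they can be maximized and summed separately. Thus $\CA(\z,k)=\prod_{a\le b}\CMN(n_{ab},2)=O(n^{k(k+1)/2})$. Finally, a supremum of a sum is at most the sum of the suprema, so
\begin{align*}
\CNML(n,k)\le\CNMCL(n,k)&=\sum_{\z}\CA(\z,k)\sup_\pi\Pp(\z)\\
&\le\max_{\z}\CA(\z,k)\,\Cz(n,k)=O(n^{d_k}).\qedhere
\end{align*}
\end{proof}

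The next proposition contains everything that we need to know about the three scores.

\begin{proposition}\label{prop:scores}
Let $n\ge k_0$ and $1\le k\le n$. Then
\begin{enumerate}
\item[(i)] $\sum_{\x}q_k(\x)\le1$;
\item[(ii)] $q_k(\x)\le M_k(\x)$ for every $\x$;
\item[(iii)] $\Pto(\x)\le c_{k_0}n^{d_{k_0}}\lambda_{k_0}^n\,e^{\pen(k_0,n)-\pen(k,n)}\,q_k(\x)$ whenever $\hat k(\x)=k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) $\NML_k$ is a distribution on networks. $\NMCL_k$ and $\DNML_k$ are distributions on pairs $(\x,\z)$, and $q_k$ keeps one pair for each $\x$.

(ii) The denominator of $q_k$ is at least $1$. The numerator is at most $M_k(\x)$, because $\Pt(\x,\z)\le\Pt(\x)$ and $\Pt(\x)$ is an average of the values $\PP(\x\mid\e)$.

(iii) For the NML, $\Pto(\x)$ is at most the numerator of $q_{k_0}(\x)$. For the other two scores, $\Pto(\x)$ is a sum of $k_0^n$ terms $\Pto(\x,\z)$, each at most the numerator $L_{k_0}(\x,\hz)$. In all cases, Proposition~\ref{prop:constants} gives $\Pto(\x)\le c_{k_0}n^{d_{k_0}}\lambda_{k_0}^nq_{k_0}(\x)$. If $\hat k(\x)=k$, then $q_{k_0}(\x)\le e^{\pen(k_0,n)-\pen(k,n)}q_k(\x)$ by \eqref{eq:estimator}.
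\end{proof}

We now come to the main step. It bounds the Hellinger affinity between the true conditional law of the network and that of any block model with fewer classes.

\begin{lemma}\label{lem:affinity}
Let $k_0\ge2$, and let $\z\in[k_0]^n$ use each label at least $m\ge1$ times, where $m$ is an integer. For all $\e\in[k_0-1]^n$ and $P\in\mathcal P^{k_0-1}$,
\[
\sum_{\x}\sqrt{\Po(\x\mid\z)\,\PP(\x\mid\e)}\le\exp\Big(-\frac{m(m-1)}8\,\rho_n\Delta\Big).
\]
\end{lemma}

\begin{proof}
Put $u_{ij}=\sqrt{(P_0)_{z_iz_j}}$, $v_{ij}=\sqrt{P_{e_ie_j}}$ and $R_i=\sum_{j\ne i}(u_{ij}-v_{ij})^2$. The sum over $\x$ factorizes over pairs of nodes. By the inequality of arithmetic and geometric means, its value is
\[
\prod_{i<j}\Big(u_{ij}v_{ij}+\sqrt{(1-u_{ij}^2)(1-v_{ij}^2)}\Big)
\le\prod_{i<j}\Big(1-\frac{(u_{ij}-v_{ij})^2}2\Big)
\le\exp\Big(-\frac14\sum_{i=1}^nR_i\Big).
\]
Choose $m$ disjoint sets of nodes, each consisting of one node from every class of $\z$. Since $\e$ takes at most $k_0-1$ values, each set contains two nodes $i,i'$ with $e_i=e_{i'}$ and $z_i\ne z_{i'}$. Then $v_{ij}=v_{i'j}$ for all $j$, and the inequality $(u-v)^2+(u'-v)^2\ge(u-u')^2/2$ gives
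\[
R_i+R_{i'}\ge\frac12\sum_{j\ne i,i'}(u_{ij}-u_{i'j})^2\ge\frac{m-1}2\,\rho_n\Delta .
\]
The last step uses the definition of $\Delta$ in \eqref{eq:constants} and the fact that every class of $\z$ has at least $m-1$ nodes other than $i$ and $i'$. Adding over the $m$ disjoint pairs yields $\sum_iR_i\ge m(m-1)\rho_n\Delta/2$.
\end{proof}

A union bound takes us from a fixed smaller model to the one that fits the data best.

\begin{lemma}\label{lem:gap}
Let $k_0\ge2$ and $n\ge4/\pi_*$. For every real $t$,
\[
\Pto\Big(\Po(\A\mid\Z)\le e^{t}M_{k_0-1}(\A)\Big)
\le k_0e^{-\pi_*^2n/2}+k_0^n\,n^{k_0^2}\,e^{t/2-\gamma\rho_nn^2}.
\]
\end{lemma}

\begin{proof}
A binomial variable $B$ with parameters $n$ and $p$ satisfies $\mathbb P(B\le n(p-\delta))\le e^{-2\delta^2n}$ for every $\delta>0$ \citep{hoeffding}. Hence the probability that some class of $\Z$ has fewer than $\pi_*n/2$ nodes is at most $k_0e^{-\pi_*^2n/2}$. It remains to bound the conditional probability given $\Z=\z$, for a labeling $\z$ whose smallest class has size $m\ge\pi_*n/2\ge2$. In this case $m(m-1)\ge m^2/2\ge\pi_*^2n^2/8$, so the bound in Lemma~\ref{lem:affinity} is at most $e^{-\gamma\rho_nn^2}$.

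Let $\mathcal F$ be the set of pairs $(\e,P)\in[k_0-1]^n\times\mathcal P^{k_0-1}$ in which each $P_{ab}$ is one of the fractions $o/n_{ab}(\e)$ with $o\in\{0,\dots,n_{ab}(\e)\}$. Given $\e$, there are at most $n^2$ choices for each of the $k_0(k_0-1)/2$ free entries of $P$, so $|\mathcal F|\le k_0^nn^{k_0^2}$. For every $\x$, the maximum defining $M_{k_0-1}(\x)$ is attained in $\mathcal F$. Therefore each $\x$ with $\Po(\x\mid\z)\le e^tM_{k_0-1}(\x)$ satisfies
\[
\Po(\x\mid\z)\le e^{t/2}\sqrt{\Po(\x\mid\z)\,M_{k_0-1}(\x)}
\le e^{t/2}\sum_{(\e,P)\in\mathcal F}\sqrt{\Po(\x\mid\z)\,\PP(\x\mid\e)} .
\]
Summing over these $\x$ and applying Lemma~\ref{lem:affinity}, we find that the conditional probability is at most $|\mathcal F|\,e^{t/2-\gamma\rho_nn^2}$.
\end{proof}

\section{Non-overestimation}

This half holds for any sequence $\rho_n$. A single geometric series covers all $k>k_0$.

\begin{proposition}\label{prop:over}
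For $n\ge\max(k_0,2)$, we have $\Pto(\hat k(\A)>k_0)\le2c_{k_0}n^{-1-\epsilon/2}$.
\end{proposition}

\begin{proof}
Let $k_0<k\le n$. By \eqref{eq:pen},
\[
\pen(k,n)-\pen(k_0,n)\ge d_{k_0}\log n+n\log\lambda_{k_0}+(k-k_0)\big(1+\tfrac\epsilon2\big)\log n .
\]
Sum part (iii) of Proposition~\ref{prop:scores} over the networks $\x$ with $\hat k(\x)=k$, and use part (i). This gives $\Pto(\hat k(\A)=k)\le c_{k_0}n^{-(k-k_0)(1+\epsilon/2)}$. Adding these bounds over $k>k_0$ proves the claim, since their common ratio is at most $1/2$.
\end{proof}

\section{Non-underestimation}

Underestimation is impossible when $k_0=1$. For $k_0\ge2$, the penalty, the normalization and the law of the labels together contribute a factor $e^{O(n)}$, which Lemma~\ref{lem:gap} absorbs.

\begin{proposition}\label{prop:under}
Let $k_0\ge2$. If $n\rho_n\to\infty$, or more generally if \eqref{eq:degree} holds, then there is $\eta>0$ such that $\Pto(\hat k(\A)<k_0)\le e^{-\eta n}$ for all large $n$.
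\end{proposition}

\begin{proof}
Let $n\ge4/\pi_*$, so that also $n\ge k_0$, and suppose that $\hat k(\A)=k<k_0$. We have $\pen(k,n)\ge0$ and $M_k\le M_{k_0-1}$. Parts (iii) and (ii) of Proposition~\ref{prop:scores} therefore give
\[
\pi_*^n\,\Po(\A\mid\Z)\le\Pto(\A,\Z)\le\Pto(\A)
\le c_{k_0}n^{d_{k_0}}\lambda_{k_0}^n\,e^{\pen(k_0,n)}\,M_{k_0-1}(\A).
\]
By \eqref{eq:pen} and $\lambda_1\cdots\lambda_{k_0}\le k_0!$, this implies $\Po(\A\mid\Z)\le e^{t_n}M_{k_0-1}(\A)$ for a deterministic sequence $t_n=n\log(k_0!/\pi_*)+O(\log n)$. Lemma~\ref{lem:gap} with $t=t_n$ yields
\[
\Pto(\hat k(\A)<k_0)\le k_0e^{-\pi_*^2n/2}
+\exp\Big(-n\Big[\gamma\,n\rho_n-\frac12\log\frac{k_0^2\,k_0!}{\pi_*}\Big]+O(\log n)\Big).
\]
By \eqref{eq:degree}, the expression in square brackets exceeds a positive constant for all large $n$.
\end{proof}

Propositions~\ref{prop:over} and~\ref{prop:under} give $\sum_n\Pto(\hat k(\A)\ne k_0)<\infty$ for each of the three estimators. By the Borel--Cantelli lemma, Theorems~\ref{thm:NML} and~\ref{thm:DNML} follow.

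\end{document}
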